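# Consecutive Quasilinearization with Logarithmic Look-Ahead for Dissipative Semilinear Parabolic Boundary Control with Randomly Perturbed Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

A boundary control problem on a long time interval can be approached by solving short subproblems one after another. Dehghan Nayyeri and Vahidian Kamyad asserted that this procedure is exact and that the optimal control is unique on every horizon. We show that both assertions fail, and we prove a replacement. The state equation is assumed uniformly dissipative, the data and control bounds are bounded, and the control cost is positive. The target carries an arbitrarily small random perturbation, with independent uniform coefficients in a suitable basis on each unit time interval. The optimal control is then almost surely unique. Let each subproblem look ahead for a time $C\log(1/\varepsilon)$ and be solved to global accuracy $\varepsilon^C$, which takes finitely many linear-quadratic problems. Then, on any given unit interval and with probability at least $1-\varepsilon$, the result is within $\varepsilon$ of the global optimum of the perturbed problem. The constant $C$ is independent of the horizon. No convexity, smallness of the target or second-order condition is assumed. Examples show that the logarithmic order is optimal and that neither the perturbation nor dissipativity can be omitted.

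**Keywords:** Quasilinearization; Optimal Boundary Control; Receding Horizon; Random Perturbation; Semilinear Parabolic Equations

## 1. Introduction

Numerical methods for nonlinear control problems usually reduce them to linear ones. SQP methods linearize the optimality system and converge near a solution satisfying a second-order condition [3] [4]. Quasilinearization [2] linearizes only the state equation. For tracking problems with semilinear parabolic dynamics and boundary control, Dehghan Nayyeri and Vahidian Kamyad [1, Theorem 7] state its convergence on short horizons. To reach an arbitrary horizon $T$, they solve subproblems on consecutive disjoint intervals. They regard these as equivalent to the full problem, and deduce uniqueness of the optimal control [1, Theorem 8].

The equivalence cannot hold, because a subproblem ignores the effect of its control on later costs. Section 7 gives counterexamples to both the equivalence and the uniqueness. Nonuniqueness in tracking problems was found earlier in [9] [10].

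The usual remedy is a receding horizon: each subproblem is extended by $L$ time units, and only the first piece of its solution is kept. For a nonconvex problem this is not enough, since the remote future may decide a tie between two quite different controls. We prove that an arbitrarily small random perturbation of the target removes this obstruction. For uniformly dissipative equations with bounded data, and for the perturbation specified in (A4) below, the resulting method has the following features (Theorem 2).

1) It approximates the almost surely unique *global* optimum of the perturbed problem.

2) Its error and its failure probability on each unit interval are exponentially small in $L$, uniformly in $T$, provided the subproblems are solved accurately enough.

3) It needs only linear-quadratic problems of length at most $L+1$. For fixed accuracy per interval, their number grows linearly in $T$.

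Exponential decay of sensitivity is known near solutions whose linearized optimality system is uniformly invertible or satisfies a uniform second-order condition [5] [6]. Results for global minimizers of semilinear problems have used a small adjoint state [8], or a small target or controls acting everywhere [7]. None of these hypotheses is made here.

The closest results in spirit concern randomly kicked Lagrangian systems. Khanin and Zhang [11] derived quadratic growth and hyperbolicity of minimizers from the randomness. Iturriaga, Khanin and Zhang [12] proved almost sure exponential convergence after a random time. Their systems are stationary and unconstrained, and live on a finite-dimensional torus. Here the state is infinite-dimensional, the controls are constrained, the data depend arbitrarily on time, and the failure probability is exponentially small. Related bounds for spatial averages in random-field spin systems appear in [13].

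The proof adapts several classical ideas: sliding paraboloids [14], determining modes [15], Agmon's weighted estimates [16], and multi-site probability bounds in the manner of Minami [17].

Section 2 treats the state equation and Section 3 the optimality system. Section 4 solves the subproblems by quasilinearization. Section 5 states the main theorem and proves uniqueness. Section 6 proves the error estimate, and Section 7 contains the examples.

## 2. The State Equation

Let $\Omega\subset\mathbb R^k$ be a bounded $C^{2,\beta}$ domain and $T$ a positive integer. Put $Q=(0,T)\times\Omega$, $\Sigma=(0,T)\times\partial\Omega$, $Q_j=(j-1,j)\times\Omega$ and $\Sigma_j=(j-1,j)\times\partial\Omega$. The state equation is
$$y_t+Ay=f(t,x,y)\ \text{ in }Q,\qquad \partial_Ay+cy=u\ \text{ on }\Sigma,\qquad y(0)=y_0, \tag{2.1}$$
where $\partial_A$ is the conormal derivative. The controls lie in $U_{ad}=\{u\in L^2(\Sigma):a\le u\le b\}$. Write $H=L^2(\Omega)$ and $V=H^1(\Omega)$. All data are given for $t>0$ and satisfy the following assumptions.

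- **(A1)** $A=-\sum\partial_j(a_{ij}\partial_i)$ is uniformly elliptic, with $a_{ij}=a_{ji}\in C^{1,\beta}(\overline\Omega)$. The functions $c$, $y_0$, $a\le b$ and the target $y_d$ are bounded and measurable.
- **(A2)** $f$ is measurable in $(t,x)$ and $C^2$ in $y$. For $y$ in bounded sets, $f,f_y,f_{yy}$ are bounded and $f_{yy}$ is uniformly continuous in $y$, all uniformly in $(t,x)$.
- **(A3)** There are constants $\lambda,c_0\in\mathbb R$ and $\gamma>0$ with $f_y\le\lambda$, $c\ge c_0$ and
$$\int_\Omega\Big(\sum a_{ij}\partial_iv\,\partial_jv-\lambda v^2\Big)+c_0\int_{\partial\Omega}v^2\ge\gamma\|v\|_V^2,\qquad v\in V.$$

For instance, (A3) holds if $f_y\le0$ and $c\ge c_0>0$. Global bounds on $|f_y|$ and $|f_{yy}|$ are not required.

Let $W_j=L^2(j-1,j;V)\cap H^1(j-1,j;V')$. The embedding $W_j\to L^2(Q_j)$ and the trace $W_j\to L^2(\Sigma_j)$ are compact. We write $\|\cdot\|_j$ and $\|\cdot\|_{Q_j}$ for the norms of $L^2(\Sigma_j)$ and $L^2(Q_j)$, and put $q=e^{-\gamma/2}$. Intervals of indices are intervals of integers.

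Constants $C$ depend only on $\Omega$, $A$, the bounds and moduli in (A1)–(A3), and the control cost and noise law introduced below. They never depend on $T$, on the position in time or on the realization of the noise.

**Lemma 1.** *Let $d\le\lambda$ be bounded, and let $z_t+Az=dz+g$, $\partial_Az+cz=v$ for $t>s-1$. Then*
$$\|z\|_\infty\le C\big(\|z(s-1)\|_\infty+\|g\|_\infty+\|v\|_\infty\big),$$
$$\|z\|_{W_j}\le Cq^{j-s}\|z(s-1)\|_H+C\sum_{i=s}^jq^{j-i}\big(\|g\|_{Q_i}+\|v\|_i\big).$$
*The second constant also depends on $\|d\|_\infty$. The time-reversed estimates hold for backward equations.*

**Proof.** Solve $A\zeta-\lambda\zeta=1+|\lambda|$, $\partial_A\zeta+c_0\zeta=1+|c_0|$. The solution is nonnegative by (A3) and bounded by elliptic regularity. Then $(A-d)(1+\zeta)\ge1$ and $(\partial_A+c)(1+\zeta)\ge1$, so comparison gives the first estimate.

Testing with $z$ gives
$$\frac d{dt}\|z\|_H^2+\gamma\|z\|_V^2\le C\big(\|g\|_H^2+\|v\|^2_{L^2(\partial\Omega)}\big).$$
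Gronwall's inequality, together with the equation for $z_t$, gives the second. ∎

By the standard theory [18, Chapter 5], (2.1) has a unique bounded weak solution $y_u$ for each $u\in U_{ad}$. The map $u\mapsto y_u$ is continuous from the weak topology into $L^2(Q)$. Writing $f(y)=f(0)+dy$ in Lemma 1 gives $\|y_u\|_\infty\le R$, with $R$ independent of $T$.

## 3. The Optimality System

The target is perturbed as follows.

- **(A4)** $(\psi_r)_{r\ge1}$ is an orthonormal basis of $L^2(Q_1)$ consisting of bounded functions and containing a multiple of $\cos 2\pi nt$ for each $n\ge1$. The numbers $\sigma_r>0$ satisfy $\sigma:=\sum\sigma_r\|\psi_r\|_\infty\le1$. The variables $\xi_{j,r}$ are independent and uniform on $[-\sigma_r,\sigma_r]$.

Products of trigonometric functions with a bounded orthonormal basis of $H$ containing a constant give such a basis. Let $\psi_{j,r}$ be the translate of $\psi_r$ to $Q_j$, extended by zero, and put $y_d^\xi=y_d+\sum\xi_{j,r}\psi_{j,r}$. Thus $\|y_d^\xi-y_d\|_\infty\le\sigma$, and $\sigma$ may be arbitrarily small. For $\alpha>0$ the problem is
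$$\min_{u\in U_{ad}}J(u)=\tfrac12\|y_u-y_d^\xi\|^2_{L^2(Q)}+\tfrac\alpha2\|u\|^2_{L^2(\Sigma)}. \tag{3.1}$$

A minimizer $\bar u$ exists. The gradient of $J$ is $\alpha u+p_u|_\Sigma$, where
$$-p_t+Ap=f_y(y_u)p+y_u-y_d^\xi,\qquad \partial_Ap+cp=0,\qquad p(T)=0$$
[18, Chapter 5]. Lemma 1 gives $\|p_u\|_\infty\le C$. With $\pi_u=-p_u/\alpha$ and $\Pi$ the pointwise projection onto $[a,b]$, we have $\bar u=\Pi\pi_{\bar u}$.

The set $U_{ad}$ is weakly compact and metrizable, so minimizers can be selected in a Borel way. The events below are built from analytic sets and are therefore measurable.

For an index interval $I=[s,s']$ and $|z|\le R$, let $J^I(z;u)$ be the cost on the time interval $(s-1,s')$ with initial state $z$. Put $J^I=J^I(0;\cdot)$. This is again a problem of the form (3.1), and it involves only the noise in $I$.

A control $u$ is **$\eta$-optimal on $I$** if $J(u)\le J(v)+\eta$ for all admissible $v$ that agree with $u$ outside $I$. For two controls put
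$$d_i=\|u-v\|_i,\qquad X_j(u,v)=\sum_iq^{|i-j|}d_i^2 .$$
Then $X_j\le C$ and $X_i\le q^{-|i-j|}X_j$. For a set $S$ of indices, $[u,v]_S$ denotes the control equal to $u$ on $S$ and to $v$ elsewhere. Let $\partial S$ be the set of $s\in[1,T-1]$ such that exactly one of $s,s+1$ lies in $S$.

**Lemma 2.** *Let $u,v\in U_{ad}$.*

(i) *We have*
$$\|y_u-y_v\|_{W_j}\le C\sum_{i\le j}q^{j-i}d_i,$$
$$\|p_u-p_v\|_{W_j}\le C\sum_{i\ge j}q^{i-j}\|y_u-y_v\|_{Q_i}\le C\sum_iq^{|i-j|}d_i .$$
*Both norms are at most $CX_j^{1/2}$.*

(ii) *If $u$ is $\eta$-optimal on an interval containing all $i\in S$ with $d_i\neq0$, then*
$$J([u,v]_S)\le J(v)+\eta+C\sum_{s\in\partial S}X_s(u,v).$$

(iii) *For $j\in I=[s,s']$, the states and adjoint states of $u$ for $J$ and for $J^I(z;\cdot)$ differ in $W_j$ by at most $C(q^{j-s}+q^{s'-j})$. If $u=v$ outside $[i,i']\subset I$, then*
$$\big|J(u)-J(v)-J^I(z;u)+J^I(z;v)\big|\le C(q^{i-s}+q^{s'-i'}).$$
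*The terms containing $s$ are absent if $z=y_u(s-1)$.*

(iv) *If $u$ is $\eta$-optimal on $I$, then $\sum_{i\in I}\|u-\Pi\pi_u\|_i^2\le C\eta$.*

**Proof.** (i) Subtract the equations and apply Lemma 1. The source in the adjoint difference is $(f_y(y_u)-f_y(y_v))p_v+y_u-y_v$, which is bounded by $C|y_u-y_v|$.

(ii) Put $\delta=1_S(u-v)$. Then
$$J(v+\delta)-J(v)-J(u)+J(u-\delta)=\int_0^1(p_{v+\theta\delta}-p_{u-\delta+\theta\delta},\delta)_{L^2(\Sigma)}\,d\theta .$$
By (i), this is at most $C\sum_{i\in S,\,i'\notin S}q^{|i-i'|}d_id_{i'}$. Each such pair is separated by some $s\in\partial S$. Hence the sum is at most
$$\sum_{s\in\partial S}\Big(\sum_iq^{|i-s|}d_i\Big)^2\le C\sum_{s\in\partial S}X_s.$$
Finally, $J(u-\delta)\ge J(u)-\eta$.

(iii) The difference of the states has bounded initial value and no source. The difference of the adjoint states has bounded final value and a source controlled by the state difference. Apply Lemma 1, and integrate the difference of the gradients along the segment from $v$ to $u$.

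(iv) By (i), the gradient is Lipschitz uniformly in $T$. With $r=1_I(\Pi\pi_u-u)$, this gives
$$J(u+\theta r)\le J(u)-(\alpha\theta-C\theta^2)\|r\|^2,\qquad 0\le\theta\le1.$$
Take $\theta$ small. ∎

Call positive weights $w_j$ **tempered** if $w_i\le q^{-|i-j|}w_j$ for all $i,j$. Let $\Phi_j(u)\in\mathbb R^N$ have the components $(y_u,\psi_{j,r})$, $r\le N$. We enlarge $R$ so that it bounds these components.

**Lemma 3.** *There is $N$, independent of $T$, such that for all tempered weights and all $u,v\in U_{ad}$,*
$$\sum w_j|\Phi_j(u)-\Phi_j(v)|^2\le C\sum w_jd_j^2,$$
$$\sum w_j\|p_u-p_v\|_j^2\le C\sum w_j|\Phi_j(u)-\Phi_j(v)|^2+\frac{\alpha^2}{16}\sum w_jd_j^2 .$$

**Proof.** Young's inequality for the kernel $q^{|i|/2}$ gives
$$\sum_jw_j\Big(\sum_iq^{|i-j|}x_i\Big)^2\le C\sum_i w_ix_i^2.$$
With Lemma 2(i), this proves the first estimate and shows that $\sum w_j\|p_u-p_v\|_j^2\le C\sum w_j\|y_u-y_v\|_{Q_j}^2$. By compactness,
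$$\|z\|_{Q_j}^2\le\sum_{r\le N}(z,\psi_{j,r})^2+\omega_N\|z\|_{W_j}^2,\qquad\omega_N\to0.$$
Apply this to $z=y_u-y_v$, use Lemma 2(i) again, and take $N$ large. ∎

This $N$ is now fixed. Let $\hat y,\hat p$ be functions on $Q$ obeying the uniform bounds on states and adjoint states, and put $\hat M=1+f_{yy}(\hat y)\hat p$. For $\delta\in L^2(\Sigma)$ solve
$$z_t+Az=f_y(\hat y)z,\qquad\partial_Az+cz=\delta,\qquad z(0)=0,$$
$$-P_t+AP=f_y(\hat y)P+\hat Mz,\qquad\partial_AP+cP=0,\qquad P(T)=0,$$
and set $\mathcal H\delta=P|_\Sigma$. The operator $\mathcal H$ is symmetric, and
$$(\mathcal H\delta,\delta)=\int_Q\hat Mz^2,\qquad\|\mathcal H\delta\|_j\le C\sum_iq^{|i-j|}\|\delta\|_i. \tag{3.2}$$

**Lemma 4.** *For each $\omega>0$ there is $h$, independent of $T$ and $j$, with the following property. If the states and adjoint states of $u$ and $v$ are within $1/h$ of $\hat y$ and $\hat p$ in $L^2(Q_i)$ whenever $|i-j|\le h$, then*
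$$\|p_u-p_v-\mathcal H(u-v)\|_j\le\omega X_j(u,v)^{1/2}.$$

**Proof.** The differences $Y=y_u-y_v$ and $P=p_u-p_v$ solve the system defining $\mathcal H(u-v)$, with additional sources $m_1Y$ and $m_2P+m_3Y$. By (A2), the coefficients $m_1,m_2,m_3$ are bounded. On $Q_i$, $|i-j|\le h$, they tend uniformly to zero in measure as $h\to\infty$.

The unit ball of $W_i$ is compact in $L^2(Q_i)$, hence uniformly square integrable. The additional sources therefore have norm $o(1)X_i^{1/2}$ on these $Q_i$, and at most $CX_i^{1/2}$ on the others. Lemma 1 and $X_i\le q^{-|i-j|}X_j$ bound the remainder by $(o(1)+Cq^{h/2})X_j^{1/2}$. ∎

## 4. The Quasilinearization Method

Consider a subproblem $J^I(z_0;\cdot)$ with $|I|\le L+1$, where $z_0=y_u(s-1)$ for an admissible $u$. For a function $v$ with $|v|\le R$, let $z$ solve the linearized equation
$$z_t+Az=f(v)+f_y(v)(z-v),\qquad\partial_Az+cz=u,\qquad z(s-1)=z_0 .$$
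With norms taken over the time interval of $I$, set
$$J_v(u)=\tfrac12\|z-y_d^\xi\|^2+\tfrac\alpha2\|u\|^2+K\|z-v\|^2 .$$
Minimizing $J_v$ is a strictly convex linear-quadratic problem. The last term is a damping term of Levenberg–Marquardt type [19].

**Theorem 1.** *Assume (A1)–(A4). There is $K$, independent of $L$, such that*
$$J^I(z_0;u)\le J_v(u)\le J^I(z_0;u)+C\|y_u-v\|^2. \tag{4.1}$$
*For each $\eta>0$ there is a finite list of functions $v$, whose length depends on $L$ and $\eta$ but not on $T$, with the following property. Among the minimizers of the corresponding $J_v$, one with the least value minimizes $J^I(z_0;\cdot)$ up to $\eta$.*

**Proof.** The function $z$ is bounded by Lemma 1. The difference $e=y_u-z$ has zero initial and boundary data. It solves $e_t+Ae=de+g$ with $d\le\lambda$ and $|g|\le C|z-v|^2$. Duality with the backward $L^\infty$ estimate gives $\|e\|_{L^1}\le C\|z-v\|^2$. So the two tracking terms differ by at most $K\|z-v\|^2$ for a suitable $K$.

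Also $e_t+Ae=f_y(v)e+g'$ with $|g'|\le C|y_u-v|$. Thus $\|z-v\|\le C\|y_u-v\|$, and (4.1) follows.

The states are uniformly bounded in each $W_j$. On each $Q_j$, take linear combinations of sufficiently many $\psi_{j,r}$ with coefficients in a fine finite grid, and truncate them to $[-R,R]$. The resulting list contains a $v$ within $(\eta/C)^{1/2}$ of an optimal state. Now use (4.1). ∎

## 5. The Consecutive Method and the Uniqueness

Fix an integer look-ahead $L\ge0$ and a tolerance $\eta\ge0$. For $i=1,\dots,T$ the method does the following.

1. With $z$ the state reached at time $i-1$ and $I=[i,\min(i+L,T)]$, find a control minimizing $J^I(z;\cdot)$ up to $\eta$. For $\eta>0$, Theorem 1 provides one.
2. Keep its restriction to $\Sigma_i$ and advance the state.

The decomposition in [1] corresponds to $L=0$. The main result is as follows.

**Theorem 2.** *Assume (A1)–(A4) and $\alpha>0$.*

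(a) *Almost surely, (3.1) has a unique minimizer $\bar u$ for every $T$.*

(b) *There is a constant $C$ with the following property. For all $T$, $j\le T$ and $\varepsilon\in(0,\frac12]$, there is an event of probability at least $1-\varepsilon$ on which every output $u$ of the method with*
$$L\ge C\log(1/\varepsilon),\qquad\eta\le\varepsilon^C$$
*satisfies*
$$\|u-\bar u\|_j+\|y_u-y_{\bar u}\|_{W_j}\le\varepsilon .$$

In particular, if $\eta\le e^{-L}$, the mean error on each unit interval is at most $Ce^{-L/C}$, uniformly in $T$. Replacing $\varepsilon$ by $\varepsilon/T$ controls all intervals at once, with look-ahead $C\log(T/\varepsilon)$.

We say that $J$ has **growth $w$** if a minimizer $\bar u$ satisfies
$$J(v)-J(\bar u)\ge\sum_jw_j\|v-\bar u\|_j^2\qquad\text{for all }v\in U_{ad}.$$

**Theorem 3.** *Assume (A1)–(A4). There is $K_0$, independent of $T$, such that for tempered weights with $K_0w_j<1$, growth $w$ has probability at least*
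$$\prod_j(1-K_0w_j)^N\ge1-NK_0\sum_jw_j.$$

**Proof.** Take $K_0\ge4/\alpha$ and fix the noise in the modes $r>N$. Up to a term independent of $u$, we have $J(u)=J_0(u)-\xi\cdot\Phi(u)$, where $\xi$ now ranges over a box in $\mathbb R^{NT}$.

Let $E$ be the diagonal matrix equal to $2C_1w_j$ on the $j$-th block, with $C_1$ chosen below. Write $|x|_E^2=x\cdot Ex$. Let $\mathcal G$ be the closed set of those $\xi$ for which some $\bar u$ satisfies
$$J(v)-J(\bar u)\ge\tfrac12|\Phi(v)-\Phi(\bar u)|_E^2\qquad\text{for all }v\in U_{ad}. \tag{5.1}$$
Put $x(\xi)=\Phi(\bar u)$. Adding (5.1) for two points of $\mathcal G$ gives
$$(\xi-\xi')\cdot(x-x')\ge|x-x'|_E^2.$$
Hence $x$ is well defined. Moreover, $\xi\mapsto\xi-Ex(\xi)$ is 1-Lipschitz on $\mathcal G$ for the norm $|\cdot|_{E^{-1}}$, so it does not increase volume.

The image of this map contains every $\zeta$ with $|\zeta_{j,r}|\le\sigma_r-2C_1w_jR$. Indeed, let $\bar u$ minimize $J_0-\frac12|\Phi|_E^2-\zeta\cdot\Phi$. Completing the square gives (5.1) at $\xi=\zeta+E\Phi(\bar u)$. Comparing volumes gives the asserted probability for $\mathcal G$, if $K_0\ge2C_1R/\min_{r\le N}\sigma_r$.

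It remains to deduce growth from (5.1). Since $w_j\le\alpha/4$, the functional $J(v)-\sum w_j\|v-\bar u\|_j^2$ has a minimizer $\hat v$. Adding the variational inequalities for $\hat v$ and $\bar u$ on $\Sigma_j$ gives
$$\tfrac\alpha2\|\hat v-\bar u\|_j\le\|p_{\hat v}-p_{\bar u}\|_j.$$
Lemma 3 then yields
$$\sum w_j\|\hat v-\bar u\|_j^2\le C_1\sum w_j|\Phi_j(\hat v)-\Phi_j(\bar u)|^2,$$
which defines $C_1$. By (5.1), the minimum of the functional is at least $J(\bar u)$. ∎

Growth implies uniqueness. Taking constant weights tending to zero proves Theorem 2(a).

**Corollary 1.** *Suppose that $J$ has growth $w$ with $w_i\ge\kappa q^{|i-j|}$, $\kappa\le1$. If $s<j\le s'$ and $u$ is $\eta$-optimal on $(s,s']$, then*
$$\kappa X_j(u,\bar u)\le C\big(\eta+X_s(u,\bar u)+X_{s'}(u,\bar u)\big).$$
*The term $X_s$ is omitted if $s=0$, and $X_{s'}$ is omitted if $s'=T$.*

**Proof.** Apply growth and Lemma 2(ii) to $v=[u,\bar u]_{(s,s']}$. Then use $X_j(u,\bar u)\le X_j(v,\bar u)+X_s+X_{s'}$. ∎

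## 6. Error Analysis

We show that a control which is nearly optimal on a long interval is exponentially close to $\bar u$ at its centre. Lemmas 5–7 show that the distance between two such controls changes by a large factor on many blocks, unless it is already very small. In the latter case we are done; in the former the distance must oscillate. Lemmas 8 and 9 show that so much oscillation is exponentially unlikely.

**Lemma 5.** *For each $\tau>0$ there is $\rho>0$, independent of $T$ and $j$, such that*
$$\mathbb E\,\big|\{(t,x)\in\Sigma_j:\operatorname{dist}(\pi_{\bar u},\{a,b\})\le\rho\}\big|\le\tau .$$

**Proof.** Let $\varphi(t)=\sin2\pi nt$ on $(j-1,j)$ and $\varphi=0$ elsewhere. By (A4), the noise contains a term $\theta\varphi'$, with $\theta$ uniform on an interval. Replace $\theta$ by an independent copy $\theta'$, and put $\Delta=\theta-\theta'$. Let $u,u'$ be the two minimizers and $p,p'$ their adjoint states.

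Testing (2.1) with $\varphi$ gives
$$-(y_u,\varphi')=\int_Qf(y_u)\varphi+\int_\Sigma(u-cy_u)\varphi .$$
Hence $|(y_u-y_{u'},\varphi')|\le CX_j(u,u')^{1/2}$, with $C$ independent of $n$. Outside an event of probability $C\kappa$, the first problem has growth $\kappa q^{|i-j|}$. Adding the two optimality inequalities then gives $\kappa X_j\le C|\Delta|X_j^{1/2}$. So $X_j^{1/2}\le C|\Delta|/\kappa$.

At a fixed control, replacing $\theta'$ by $\theta$ changes the adjoint state by $\Delta(\varphi+\check p)$. Here $\check p$ solves the adjoint equation with source $f_y\varphi$ and boundary datum $-c\varphi$. Together with Lemmas 1 and 2(i), this shows that
$$p-p'=\Delta(\varphi+w)\quad\text{on }\Sigma_j,\qquad w\in\mathcal K,$$
where $\mathcal K\subset L^2(\Sigma_j)$ is compact. Up to translation, $\mathcal K$ depends on $\kappa$ but not on $n$, $j$ or $T$.

Given $\varsigma\in(0,1)$, cover $\mathcal K$ by finitely many balls of radius $\varsigma^2$ whose centres are step functions in $t$. On each period, $\varphi$ lies in a given interval of length $4\varsigma$ for a fraction at most $C\sqrt\varsigma$ of the time. By Chebyshev's inequality, for large $n$,
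$$|\{|\varphi+w|\le\varsigma\}|\le C\sqrt\varsigma\qquad\text{for all }w\in\mathcal K.$$

Let $Z,Z'\subset\Sigma_j$ be the sets $\{|\pi-a|\le\rho\}$ for the two problems. On $Z\cap Z'$ we have $|p-p'|\le2\alpha\rho$. Conditional independence and Jensen's inequality give
$$(\mathbb E|Z|)^2\le|\Sigma_j|\,\mathbb E|Z\cap Z'|\le C\big(\kappa+\sqrt\varsigma+\mathbb P(|\Delta|<2\alpha\rho/\varsigma)\big).$$
Choose $\kappa,\varsigma,n,\rho$ in this order. The bound $b$ is treated in the same way. ∎

**Lemma 6.** *For each interval $I$ of $n$ indices there is an event, depending only on the noise in $I$, on which any two controls that are 1-optimal on $I$ satisfy $X_s\le C/n$ for some $s\in I$. Its probability is at least $2^{-Nn}$.*

**Proof.** Take the event that $J^I$ has growth with the constant weight $1/(2K_0)$. By Lemma 2(iii), both controls minimize $J^I$ up to $C$. Hence $\sum_{i\in I}d_i^2\le C$, and so $\sum_{s\in I}X_s\le C$. ∎

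**Lemma 7.** *For every sufficiently large $\ell$ there are $C_\ell,\eta_\ell>0$ with the following property. With probability at least $1-C_\ell e^{-n/C_\ell}$, a given interval $I$ of $n$ indices contains at least $n/(72\ell)$ disjoint blocks $B=[j-\ell,j+\ell]$ such that*
$$\max_{i\in B}X_i(u,v)\ge\ell^4X_j(u,v) \tag{6.1}$$
*whenever $u,v$ are $\eta$-optimal on $I$, $\eta\le\eta_\ell$ and $X_j(u,v)\ge C_\ell\eta$.*

**Proof.** In this proof $C$ is independent of $\ell$. Put $\kappa=\ell^{-5/4}$, $\mu=\ell^{-3/4}$ and $\omega=e^{-\mu\ell}$. By compactness of the trace, choose $\tau>0$ such that $\|z\|_{L^2(Z)}\le\omega\|z\|_{W_i}$ whenever $Z\subset\Sigma_i$ and $|Z|\le\tau$.

*Step 1: local events.* Let $D\subset I$ have $3n_2$ indices, where $n_2$ is a multiple of $2\ell+1$. Let $\hat u$ minimize $J^D$. Extend its state $\hat y$ and adjoint state $\hat p$ by zero outside $D$, and put $\hat\pi=-\hat p/\alpha$. Divide the middle third of $D$ into blocks of $2\ell+1$ indices. Call a block $B$ *good* if:

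- $J^D$ has growth $\kappa q^{\operatorname{dist}(i,B)}$;
- the set $\{\operatorname{dist}(\hat\pi,\{a,b\})\le\rho\}$ has measure at most $\tau/2$ in every $\Sigma_i$, $i\in B$;
- on each side of $B$, within distance $n_2/2$, there is an interval of $n_1$ indices on which the event of Lemma 6 occurs.

The first condition fails with probability at most $C\ell^{-1/4}$. For the second, use Lemma 5 and Markov's inequality, with $\rho=\rho(\ell)$ small. For the third, use independence of disjoint intervals. Thus, for any $n_1$ and all sufficiently large $n_2$, each block is good with probability at least $1/2$. Goodness depends only on the noise in $D$.

*Step 2: closeness to $\hat u$.* Let $B$ be good, with centre $j$, and let $u$ be $\eta$-optimal on $I$. By Lemma 2(iii), $u$ is $\eta'$-optimal for $J^D$ on the $n_2/2$-neighbourhood of $B$, where $\eta'=\eta+Cq^{n_2/2}$. For $\eta'\le1$, Lemma 6 and Corollary 1, applied to $J^D$, give
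$$\kappa X_j(u,\hat u)\le C(1/n_1+\eta'),$$
with $X_j$ summed over $D$.

By Lemma 2(i) and (iii), $y_u-\hat y$ and $p_u-\hat p$ can therefore be made arbitrarily small in $W_i$ on any prescribed neighbourhood of $B$. It suffices to take first $n_1$, and then $n_2$ and $1/\eta_\ell$, large. Fix these numbers so that, for all such controls and every $i\in B$, Lemma 4 applies with our $\omega$ and
$$|\{|\pi_u-\hat\pi|>\rho\}\cap\Sigma_i|\le\tau/4.$$

*Step 3: a coercive linear equation.* Let $G$ be the subset of $\bigcup_{i\in B}\Sigma_i$ on which $a+\rho<\hat\pi<b-\rho$. For bounded $g$ supported in $G$, the control $\hat u+\theta g$ is admissible for small $\theta$, and the first variation of $J^D$ vanishes. Expand $J^D$ to second order, using Lemma 4. Growth then gives
$$\alpha\|g\|^2+(\mathcal Hg,g)\ge2\kappa\|g\|^2. \tag{6.2}$$
Here $\mathcal H$ may be taken on all of $\Sigma$, because $\hat M=1$ outside $D$ and the additional contribution to (3.2) is nonnegative. By density, (6.2) holds on $L^2(G)$.

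Put $\delta=u-v$ and $M=\max_{i\in B}X_i(u,v)$. For $i\in B$, outside a subset of $\Sigma_i$ of measure at most $\tau$, we have
$$\Pi\pi_u-\Pi\pi_v=1_G(\pi_u-\pi_v).$$
On that subset both sides are bounded by $|\pi_u-\pi_v|$. The choice of $\tau$, Lemma 2(iv) and Lemma 4 therefore give
$$\|\alpha\delta+1_G\mathcal H\delta\|_i\le C(\omega\sqrt M+\sqrt\eta),\qquad i\in B. \tag{6.3}$$
In particular, $\delta-1_G\delta$ obeys the same bound on $B$. The part of $\delta$ outside $B$ contributes at most $Cq^{\ell-|i-j|}\sqrt M$ to $\|\mathcal H\delta\|_i$, by (3.2). Hence $e=(\alpha+1_G\mathcal H)1_G\delta$ satisfies
$$\|e\|_i\le C\big[(\omega+q^{\ell-|i-j|})\sqrt M+\sqrt\eta\big],\qquad i\in B.$$

*Step 4: a weighted estimate.* Let $\chi=e^{-\mu|i-j|}$ on $\Sigma_i$. Put $g=\chi1_G\delta$ and $g_i=1_{\Sigma_i}g$. By symmetry of $\mathcal H$,
$$(\chi e,g)=\alpha\|g\|^2+\sum_{i,i'}\cosh\big(\log(\chi_i/\chi_{i'})\big)(\mathcal Hg_i,g_{i'})\ge(2\kappa-C\mu^2)\|g\|^2 .$$
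The last step uses (6.2), (3.2) and $\cosh(\mu x)-1\le\mu^2x^2e^{\mu|x|}$.

For large $\ell$ we have $C\mu^2\le\kappa$ and $q\le e^{-2\mu}$. Therefore
$$\|g\|\le\kappa^{-1}\|\chi e\|\le C\ell^{7/4}(\omega\sqrt M+\sqrt\eta).$$
The indices outside $B$ contribute at most $2q^\ell M$ to $X_j$. Together with (6.3), this gives
$$X_j\le C\ell^4(\omega^2M+\eta).$$
Since $\omega=\exp(-\ell^{1/4})$, (6.1) follows for large $\ell$.

*Step 5: counting.* For $n\ge3n_2$, the interval $I$ contains at least $n/(6n_2)$ disjoint intervals $D$. Their numbers of good blocks are independent and bounded, with mean at least $n_2/(6\ell)$. Hoeffding's inequality finishes the proof. Smaller $n$ are covered by enlarging $C_\ell$. ∎

The next lemma bounds the probability of several simultaneous near-ties. Their scales may be entirely different.

**Lemma 8.** *For $\nu=1,\dots,m$, fix distinct indices $i_\nu$, a signed component $\phi_\nu$ of $\Phi_{i_\nu}$, and numbers $E_\nu,\delta_\nu>0$. Consider the event that some minimizer $\bar u$ has the following property. For all $F'\subset F\subset\{1,\dots,m\}$ with $F\ne\emptyset$, there is $v\in U_{ad}$ with*
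$$J(v)\le J(\bar u)+\sum_{\nu\in F}E_\nu,\qquad
\phi_\nu(v)-\phi_\nu(\bar u)\ \begin{cases}\ge\delta_\nu,&\nu\in F',\\ \le\delta_\nu/10,&\nu\in F\setminus F'.\end{cases}$$
*This event has probability at most $\prod_\nu CE_\nu/\delta_\nu^2$.*

**Proof.** We may assume $\delta_\nu\le2R$, since otherwise the event is empty. Fix all noise except the $m$ corresponding coordinates, and absorb the signs. Then $J=J_0-\xi\cdot\phi$ up to a term independent of the control.

Let $\xi$ and $\xi'=\xi+\zeta$ be distinct points of the event, with minimizers $\bar u$ and $\bar u'$. Suppose that $\zeta$ lies in the lattice $\prod_\nu(5E_\nu/\delta_\nu)\mathbb Z$, and let $F$ be its support.

Use the competitor at $\xi$ with $F'=\{\zeta_\nu>0\}$ to bound the minimum at $\xi'$. Use the competitor at $\xi'$ with $F'=\{\zeta_\nu<0\}$ to bound the minimum at $\xi$. Adding the two bounds gives
$$\zeta\cdot(\phi(\bar u')-\phi(\bar u))\ge\tfrac9{10}\sum|\zeta_\nu|\delta_\nu-2\sum_{\nu\in F}E_\nu\ge\tfrac12\sum|\zeta_\nu|\delta_\nu .$$
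So $\phi(\bar u)$ and $\phi(\bar u')$ cannot lie in the same half-open box with sides $\delta_\nu/2$.

Each translate of the lattice therefore meets the event in at most $\prod_\nu6R/\delta_\nu$ points. Integrating over a fundamental cell bounds its volume by $\prod_\nu30RE_\nu/\delta_\nu^2$. The density of each coordinate is at most $C$. ∎

**Lemma 9.** *There is $\kappa_0\in(0,\gamma/32]$ with the following property. Let $I$ be an interval of $n$ indices and $\vartheta=e^{-\kappa_0n}$. With probability at least $1-Ce^{-n/C}$, every control $u$ that is $\vartheta^2$-optimal on $I$ satisfies $X_s(u,\bar u)\le\vartheta$ for some $s\in I$.*

**Proof.** We choose $\ell$ large, then $\kappa_0$ small, and then take $n$ large. Until the last step, $C$ is independent of these choices. Put $\Lambda=\ell^3$.

Let $I'$ be the middle third of $I$, rounded so that both its length and its distance from the complement of $I$ are at least $n/4$. Assume the event of Lemma 7 for $I'$. It supplies $n_*=\lceil n/(288\ell)\rceil$ blocks.

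Suppose that some such $u$ has $X_s:=X_s(u,\bar u)>\vartheta$ throughout $I'$. Then $\log X_s$ ranges over a fixed interval of length $\Gamma-1$, where $1\le\Gamma\le\kappa_0n+C$. For large $n$, (6.1) holds on all the blocks.

*Step 1: peaks and valleys.* Among all sequences $s_0<j_1<s_1<\dots<j_{m'}$ in $I'$, maximize
$$\sum_\nu\log\frac{X_{j_\nu}}{\Lambda X_{s_{\nu-1}}}.$$
We claim that the maximum is at least $n_*/2-\Gamma$. Each block has a centre and a point where $X$ is at least $\ell^4\ge e\Lambda$ times larger. If that point follows the centre in at least half of the blocks, use these pairs. Otherwise take the blocks in which it precedes the centre, and pair each centre with the large point of the next such block. After regrouping, only one term and the difference of the two end values are lost. This proves the claim.

Deleting the pair $(s_{\nu-1},j_\nu)$ or the pair $(j_\nu,s_\nu)$ cannot increase the maximum. Discard the last peak and put $m=m'-1$. We obtain $s_0<j_1<\dots<j_m<s_m$ with
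$$X_{j_\nu}\ge\Lambda\max(X_{s_{\nu-1}},X_{s_\nu}),\qquad\sum_{\nu\le m}\log\frac{X_{j_\nu}}{X_{s_{\nu-1}}}\ge\frac{n_*}2-2\Gamma+m\log\Lambda . \tag{6.4}$$

*Step 2: the peaks are visible in $\Phi$.* Write $\delta\Phi_i=\Phi_i(u)-\Phi_i(\bar u)$. By Lemma 2(iv),
$$d_i\le\alpha^{-1}\|p_u-p_{\bar u}\|_i+C\vartheta,\qquad i\in I.$$
Apply Lemma 3 with the weights $q^{|i-j|}$, and note that $q^{n/4}\le\vartheta^2$. For $j\in I'$ this gives
$$X_j\le C\sum_iq^{|i-j|}|\delta\Phi_i|^2+C\vartheta^2 .$$
The last term can be absorbed, since $X_j>\vartheta$.

Take $j=j_\nu$. By the first estimate of Lemma 3, the indices outside $(s_{\nu-1},s_\nu]$ contribute at most $C(X_{s_{\nu-1}}+X_{s_\nu})\le CX_{j_\nu}/\Lambda$. So, for large $\ell$, there are $i_\nu\in(s_{\nu-1},s_\nu]$ and a signed component $\phi_\nu$ of $\Phi_{i_\nu}$ such that
$$\phi_\nu(u)-\phi_\nu(\bar u)\ge2\delta_\nu,\qquad\delta_\nu=C^{-1}e^{n_\nu/2},\qquad n_\nu=\lfloor\log X_{j_\nu}\rfloor .$$

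*Step 3: competitors.* Put $v_\nu=\lfloor\log X_{s_\nu}\rfloor$, $g_\nu^-=n_\nu-v_{\nu-1}$ and $g_\nu^+=n_\nu-v_\nu$. Let $\nu_*$ be the first index minimizing $v_\nu$. To a peak $\nu\le\nu_*$ assign the valley $s_{\nu-1}$ and the number $g_\nu=g_\nu^-$. To a peak $\nu>\nu_*$ assign the valley $s_\nu$ and the number $g_\nu=g_\nu^+$.

Given $F'\subset F$ with $F\neq\emptyset$, cut at $s_{\nu_*}$ and at the valleys assigned to $F$. Each interval between consecutive cuts contains $(s_{\nu-1},s_\nu]$ for exactly one $\nu\in F$. Let $S$ be the union of the intervals belonging to $F'$, and put $v=[u,\bar u]_S$.

Both $X_{s_{\nu_*}}$ and $\vartheta^2$ are at most a constant times the value of $X$ at any valley. Lemma 2(ii) therefore gives
$$J(v)\le J(\bar u)+\sum_{\nu\in F}E_\nu,\qquad E_\nu=Ce^{n_\nu-g_\nu}.$$

On $(s_{\nu-1},s_\nu]$, the control $v$ equals $u$ if $\nu\in F'$, and equals $\bar u$ if $\nu\in F\setminus F'$. By the causal estimate in Lemma 2(i), $\phi_\nu(v)$ differs from $\phi_\nu(u)$, respectively from $\phi_\nu(\bar u)$, by at most $CX_{s_{\nu-1}}^{1/2}$. By (6.4), this is at most $\delta_\nu/10$ for large $\ell$.

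Thus the event of Lemma 8 occurs. It is determined by $m$, the $i_\nu$, the $\phi_\nu$, $v_0$ and the nonnegative integers $g_\nu^\pm$. Its probability is at most $\prod_\nu Ce^{-g_\nu}$.

*Step 4: summation.* Telescoping gives $\sum g_\nu\ge\sum g_\nu^\pm-\Gamma$ for either sign. Combining this with (6.4),
$$\sum g_\nu\ge\frac{n_*}4-2\Gamma+\frac m2(\log\Lambda-1)+\frac14\sum(g_\nu^-+g_\nu^+).$$
There are at most $\Gamma+1$ values of $v_0$, at most $\binom nm$ choices of the $i_\nu$, and $(2N)^m$ choices of the $\phi_\nu$. The sums over $g_\nu^\pm$ are geometric. The total probability is therefore at most
$$(\Gamma+1)e^{-n_*/4+2\Gamma}\sum_m\binom nm(C\Lambda^{-1/2})^m\le\exp\Big(-\frac n{1152\,\ell}+Cn\ell^{-3/2}+3\Gamma\Big).$$
For $\ell$ large and then $\kappa_0$ small, this is exponentially small in $n$. Adding the exceptional probability of Lemma 7 completes the proof. ∎

**Theorem 4.** *Assume (A1)–(A4). For all $T$, $j\le T$ and $n\ge1$, the following holds with probability at least $1-Ce^{-n/C}$. Every control $u$ that is $e^{-2\kappa_0n}$-optimal on $[j-n,j+n]\cap[1,T]$ satisfies*
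$$X_j(u,\bar u)\le Ce^{-\kappa_0n/2}.$$

**Proof.** Lemma 9 gives $s\in[j-n,j-1]$ and $s'\in[j+1,j+n]$ with $X_s,X_{s'}\le\vartheta$. If one of these intervals leaves $[1,T]$, use $s=0$ or $s'=T$ instead. By Theorem 3, growth $\sqrt\vartheta\,q^{|i-j|}$ fails with probability at most $C\sqrt\vartheta$. Apply Corollary 1. ∎

**Proof of Theorem 2(b).** Let $n$ be large, $L\ge3n$ and $\eta\le\frac12e^{-2\kappa_0n}$. Put $n'=\lfloor n/8\rfloor$. Assume the events of Theorem 4 with radius $n'$ at $j$, and with radius $n$ at all indices of $[j+n-n',j+n]\cap[1,T]$. They all hold with probability at least $1-Ce^{-n/C}$.

Let $u$ be an output of the method. For $0\le i\le T$, let $u^i$ minimize $J$ among the controls that agree with $u$ on $[1,i]$. Put $\Delta_i=J(u^i)-J(u^{i-1})\ge0$.

Fix $i\in[j-n',j]$ with $i\ge1$. Let $v$ equal $u$ before $i$, equal the control computed at stage $i$ on its subproblem interval, and be arbitrary afterwards. If $i+L\ge T$, then $\Delta_i\le\eta$.

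Otherwise Lemma 2(iii) shows that $v$ is $(\eta+Cq^n)$-optimal on $[i,i+2n]$, and $\eta+Cq^n\le e^{-2\kappa_0n}$. The control $u^{i-1}$ is 0-optimal there. Theorem 4 compares both controls with $\bar u$ and gives
$$X_{i+n}(v,u^{i-1})\le Ce^{-\kappa_0n/2}.$$
The control $[v,u^{i-1}]_{[1,i+n]}$ agrees with $u$ on $[1,i]$. Since $v=u^{i-1}$ before $i$, Lemma 2(ii) applies and yields $\Delta_i\le Ce^{-\kappa_0n/2}$.

On $[j-n',T]\cap[1,T]$, the control $u^j$ is optimal up to the sum of these $\Delta_i$. This sum is at most $Cne^{-\kappa_0n/2}\le e^{-2\kappa_0n'}$. Theorem 4 now gives
$$X_j(u^j,\bar u)\le Ce^{-\kappa_0n'/2}.$$
Since $u^j=u$ up to time $j$, Lemma 2(i) bounds both errors in the theorem by $Ce^{-n/C}$. Take $n$ to be a sufficiently large multiple of $\log(1/\varepsilon)$. ∎

## 7. Examples

In all examples $A=-\Delta$, $c=0$ and $y_0=0$, and the control bounds vanish for $t>1$. The assumptions of [1] hold in each case.

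**Example 1 (the logarithmic look-ahead is necessary).** Let $f(y)=-y$, and let $a=-1$, $b=1$ for $t<1$. Let $R$ bound the states. Take $y_d=R+2$, $\alpha>2R+3$ and $T\ge L+2$. Then $-(2R+3)\le y_u-y_d^\xi\le-1$. By comparison $|p_u|<\alpha$, so the constraints on $\Sigma_1$ are inactive at the minimizers of both the full problem and the first subproblem.

Let $u$ be the output with $\eta=0$. On $\Sigma_1$, the gradient of $J$ at $u$ is the difference of the full and truncated adjoint states. This difference solves the adjoint equation with source $(y_u-y_d^\xi)1_{t>L+1}$. By comparison it is at most $-(1-e^{-1})e^{-L-1}$ on $\Sigma_1$. The gradient is Lipschitz and vanishes on $\Sigma_1$ at $\bar u$, so
$$\|u-\bar u\|_1\ge e^{-L}/C$$
for every realization of the noise, including zero. The order in Theorem 2 is therefore optimal. With $L=0$, this disproves the equivalence asserted in [1].

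**Example 2 (the perturbation is necessary).** Let $\xi=0$, $T\ge3$, $a=0$, $b=b_01_{t<1/2}$ and $f(y)=-y-\tanh(\Lambda y)$. Then (A1)–(A3) hold. Let $y_d$ equal $-s$ on $Q_1$, $M$ on $Q_2$, and $0$ afterwards. The states are nonnegative. With $m(t)=\int_\Omega y_u$,
$$J(u)-J(0)=\tfrac12\|y_u\|^2+\tfrac\alpha2\|u\|^2+s\int_0^1m-M\int_1^2m .$$

Since $m'\ge-m-|\Omega|+\int_{\partial\Omega}u$, we can fix $b_0$ so that $\int_1^2m\ge1$ for $u=b$ and every $\Lambda>0$. The state $y_b$ is dominated by the solution for $f=-y$. So we can fix $M\ge1$, independently of $\Lambda$ and $T$, such that $J(b)<J(0)$ when $s=1$. Set $\Lambda=4M$.

The estimate $\|y_u\|_\infty\le C\|u\|_{L^p(\Sigma)}$ for $p>k+1$ [18, Theorem 5.5], the bound $0\le u\le b_0$ and interpolation give $r>0$, independent of $T$, such that $\|u\|\le r$ implies $y_u\le1/\Lambda$. For such $u$ we have $m'\le-\Lambda m/2$ when $t>1/2$. Hence $\int_1^Tm\le m(1)/(2M)$, while $\int_0^1m\ge m(1)/2$. Consequently
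$$J(u)>J(0)\qquad\text{for }0<\|u\|\le r, \tag{7.1}$$
for any target that is at most $-1$ on $Q_1$ and at most $M$ afterwards.

For every control, $m$ is nonincreasing after time $1/2$, so $0$ is optimal when $s\ge2M$. Let $s_*\in(1,2M]$ be the supremum of those $s$ for which $\min J<J(0)$. At $s_*$ the control $0$ is optimal.

As $s\uparrow s_*$, minimizers have norm greater than $r$, by (7.1). A subsequence converges weakly to a minimizer at $s_*$, and convergence of the optimal values forces convergence of the norms. So there is a second minimizer, of norm at least $r$. **Theorem 8 of [1] is therefore false.**

Now change the target on the last interval $(T-1,T)$ to $-1$ or to $+1$. If $u\ne0$, then $m>0$ there, because $m'\ge-(1+\Lambda)m+\int_{\partial\Omega}u$. In the first case $0$ is the only minimizer. In the second case $\min J<J(0)$, and every minimizer has norm greater than $r$. For $L\le T-2$ the first subproblem is the same in both cases. In one of them, its solution is at distance at least $r/2$ from every optimal control.

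**Example 3 (dissipativity is necessary).** Let $f=0$, so that (A3) holds only with $\gamma=0$. Let $a=0$, $b=1$ for $t<1$. The states lie in an interval $[0,R]$ independent of $T$. Take $y_d=-2$ for $t<L+1$ and $y_d=R+2$ afterwards.

For every realization of the noise, the adjoint state of the first subproblem is nonnegative, so its minimizer is $0$. On $\Sigma_1$ the full adjoint state is at most $(R+3)(L+1)-(T-L-1)$. This is less than $-\alpha$ for large $T$, and then $\bar u=1$ on $\Sigma_1$.

## 8. Conclusions

For uniformly dissipative equations with bounded data, consecutive quasilinearization reaches the global optimum on arbitrary horizons after two changes: a logarithmic look-ahead and an arbitrarily small random perturbation of the target. The error and the failure probability decay exponentially in the look-ahead, uniformly in the horizon. The examples show that the order is sharp and that the conclusion fails without the perturbation or without dissipativity.

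The result has limits. The control found is close to the optimum of the perturbed problem, whose cost differs from the unperturbed cost by at most a constant times $\sigma$ per unit time. The constant in Theorem 2 is not explicit and depends on the noise law. The list of starting functions in Theorem 1 is independent of $T$, but grows quickly with the required accuracy. Explicit constants and a more economical global solver for the subproblems remain to be found.

## References

[1] Dehghan Nayyeri, M. and Vahidian Kamyad, A. (2014) A Consecutive Quasilinearization Method for the Optimal Boundary Control of Semilinear Parabolic Equations. *Applied Mathematics*, **5**.

[2] Bellman, R. and Kalaba, R. (1965) *Quasilinearization and Nonlinear Boundary-Value Problems*. American Elsevier, New York.

[3] Tröltzsch, F. (1999) On the Lagrange-Newton-SQP Method for the Optimal Control of Semilinear Parabolic Equations. *SIAM Journal on Control and Optimization*, **38**, 294-312.

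[4] Casas, E. and Mateos, M. (2025) Boundary Bilinear Control of Semilinear Parabolic PDEs: Quadratic Convergence of the SQP Method. arXiv:2505.24237.

[5] Grüne, L., Schaller, M. and Schiela, A. (2020) Abstract Nonlinear Sensitivity and Turnpike Analysis and an Application to Semilinear Parabolic PDEs. arXiv:2008.13001.

[6] Na, S., Shin, S., Anitescu, M. and Zavala, V.M. (2020) On the Convergence of Overlapping Schwarz Decomposition for Nonlinear Optimal Control. arXiv:2005.06674.

[7] Pighin, D. (2020) The Turnpike Property in Semilinear Control. arXiv:2004.03269.

[8] Ahmad Ali, A., Deckelnick, K. and Hinze, M. (2015) Global Minima for Semilinear Optimal Control Problems. arXiv:1503.07086.

[9] Pighin, D. (2020) Nonuniqueness of Minimizers for Semilinear Optimal Control Problems. arXiv:2002.04485.

[10] Christof, C. and Hafemeyer, D. (2020) On the Nonuniqueness and Instability of Solutions of Tracking-Type Optimal Control Problems. arXiv:2007.08250.

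[11] Khanin, K. and Zhang, K. (2012) Hyperbolicity of Minimizers and Regularity of Viscosity Solutions for Random Hamilton-Jacobi Equations. arXiv:1201.3381.

[12] Iturriaga, R., Khanin, K. and Zhang, K. (2017) Exponential Convergence of Solutions for Random Hamilton-Jacobi Equations. arXiv:1703.10218.

[13] Dario, P., Harel, M. and Peled, R. (2021) Quantitative Disorder Effects in Low-Dimensional Spin Systems. arXiv:2101.01711.

[14] Savin, O. (2007) Small Perturbation Solutions for Elliptic Equations. *Communications in Partial Differential Equations*, **32**, 557-578.

[15] Foias, C. and Prodi, G. (1967) Sur le comportement global des solutions non-stationnaires des équations de Navier-Stokes en dimension 2. *Rendiconti del Seminario Matematico della Università di Padova*, **39**, 1-34.

[16] Agmon, S. (1982) *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton University Press, Princeton.

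[17] Minami, N. (1996) Local Fluctuation of the Spectrum of a Multidimensional Anderson Tight Binding Model. *Communications in Mathematical Physics*, **177**, 709-725.

[18] Tröltzsch, F. (2010) *Optimal Control of Partial Differential Equations: Theory, Methods and Applications*. American Mathematical Society, Providence.

[19] Marquardt, D.W. (1963) An Algorithm for Least-Squares Estimation of Nonlinear Parameters. *Journal of the Society for Industrial and Applied Mathematics*, **11**, 431-441.
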